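# How Much Data Does a Tier Cost? Robust Identification under Finite-State Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is weakly robust if, from examples of a target language L filtered through an unknown language M, it finds a grammar that agrees with L on M. The tier-based strictly k-local languages are known to be learnable in this sense, by running one learner for every subset of the alphabet. We ask how much data the task really needs, and how the amount depends on the filter. If the alphabet has n letters and M has a deterministic automaton with q states, then the optimal size of a characteristic sample is n^{ρ+Θ(k)}. Here ρ is the largest number of edges needed to preserve reachability between k−1 pairs of vertices in a directed graph on q vertices. For fixed k the exponent therefore grows as q when k = 2, and as 2q when k ≥ 3. The upper bound is achieved in polynomial time. Polynomial time and data still suffice when M is nondeterministic and arbitrary strictly piecewise constraints are added. In contrast, identifying L ∩ M itself takes exponential data already for two states. When tier-based languages with k ≥ 3 interfere with each other, the cost is 2^{(1+o(1))n}.

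**Keywords:** identification in the limit, robustness, characteristic samples, tier-based strictly local, reachability preservers

## 1 Introduction

This paper measures the amount of positive data needed to learn a long-distance constraint when another constraint removes some of the evidence. The setting is that of Kaelbling, Lambert and Heinz [15]. A learner receives a text for L ∩ M, knows neither language, and must find a grammar that agrees with L on M. Our targets are the tier-based strictly k-local (TSL_k) languages [10], which restrict the factors of length k that remain after all letters outside some tier are erased. The tier is unknown.

As an example, let L forbid *sz* and *zs* on the tier {s, z}, and let M require every word to be a sequence of consonant–vowel syllables. A standard way to find a tier is to discard the letters that can be freely inserted and deleted [14, 18]. Under M no letter has this property, so the whole alphabet is taken to be the tier. Having seen *sasa* and *zaza*, the learner for k = 2 then accepts *saza*. An automaton with two states has hidden the constraint. The remedy in [15] is to run a learner for each of the 2^n tiers of an n-letter alphabet. Must so simple a filter cost so much?

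We measure data by the size of characteristic samples [11], as a function of n. Earlier research bears on the question in three ways.

1. *Learning one tier.* Without interference, TSL_k is learnable in polynomial time and data [13, 14, 18]. Work with natural language data has noted that tier induction is sensitive to gaps in the data [8, 12].
2. *Learning several tiers.* There are learners for intersections of tier-based languages, or subclasses of them, that avoid listing every tier [19, 22, 23]. They aim at the whole intersection. We show that this aim forces samples exponential in n.
3. *Learning from part of a language.* Kobayashi and Yokomori [17] learn least supersets within a class. Kleinberg and Wei [16] characterize when a learner can settle between an infinite enumerated subset and the target. Their criterion, like those of [15], concerns success in the limit.

Our first result is that a filter with few states has polynomial cost, even if it is nondeterministic and accompanied by any number of strictly piecewise constraints (Theorem 1). A string extension learner [9] suffices.

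Our main result determines the degree of the polynomial for deterministic filters (Theorem 2). Let r = ρ(q, k−1) be the extremal size of a reachability preserver [1], defined in Section 2.3. Then the cost of q-state interference lies between Ω(n^{r+k}) and O(n^{r+5k−4}). Since the cost without interference is already n^{Θ(k)}, the quantity r is the part of the exponent due to the filter.

Finally, we show why both the bound on states and the robust criterion matter (Theorem 3). Without the bound, the cost is exponential even for strictly 2-local filters. With only two states, it is still exponential if the learner must identify L ∩ M. Thus one constraint can be learned efficiently through another even though their conjunction cannot be.

## 2 Background

### 2.1 Robust Identification in the Limit

Let Σ be an ordered alphabet of n letters. The *least* word of a set is its first in order of length, with ties broken alphabetically. The size of a finite set S of words is ‖S‖ = ∑_{w∈S}(|w|+1). Throughout, k ≥ 2 and q ≥ 1 are constants known to the learner. Factors hidden in asymptotic bounds in n may depend on them.

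A *text* for a language lists exactly its words, possibly with repetitions and pauses [6, 15]. A *learner* φ maps finite sequences σ to grammars. We write CT(σ) for the set of words in σ, and 𝓛(G) for the language of a grammar G.

**Definition 1 ([15]).** A class C is **weakly robust in the presence of** a class D iff there is a learner φ with the following property. For all L ∈ C and M ∈ D, there is a grammar G with 𝓛(G) ∩ M = L ∩ M to which φ converges on every text for L ∩ M. If 𝓛(G) is also required to lie in C, then C is **strongly robust** in the presence of D.

Note that L ∩ M ⊆ 𝓛(G) ⊆ L implies 𝓛(G) ∩ M = L ∩ M.

**Definition 2.** A finite set S ⊆ L ∩ M is a **characteristic sample** of φ for (L, M) iff 𝓛(φ(σ)) ∩ M = L ∩ M whenever S ⊆ CT(σ) ⊆ L ∩ M. The **cost** of D, written cost_k(D), is the least s such that some learner has a characteristic sample of size at most s for every pair in TSL_k × D.

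Our lower bounds apply to all learners, computable or not. The learners we construct output one and the same grammar once the characteristic sample has appeared, so they also satisfy Definition 1. The lower bounds use a version of Angluin's telltale argument [2].

**Lemma 1.** *Let φ have characteristic samples S for (L, M) and S′ for (L′, M′). If L′ ∩ M′ ⊊ L ∩ M ⊆ M′, then S contains a word outside L′.*

*Proof.* Otherwise S ∪ S′ ⊆ L′ ∩ M′. Let H be the language that φ outputs on a listing of S ∪ S′. Since S is characteristic, H ⊇ L ∩ M, and so H ∩ M′ ⊇ L ∩ M. Since S′ is characteristic, H ∩ M′ = L′ ∩ M′. This is a contradiction. □

### 2.2 Tiers, Patterns and Related Formal Language Classes

The *padded* form of a word w is ŵ = ⋊^{k−1}w⋉^{k−1}, where ⋊, ⋉ ∉ Σ. A TSL_k grammar consists of a tier T ⊆ Σ and a set of permitted strings of length k. We always write N = Σ − T. The *tier factors* of w are the factors of length k of the string obtained by erasing from ŵ all letters in N. The grammar accepts w iff all of its tier factors are permitted.

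Taking T = Σ gives the strictly local class SL_k, and SL_j ⊆ TSL_k for j ≤ k. The strictly piecewise class SP consists of the languages closed under deleting letters [21].

Let DFA_q and NFA_q be the classes accepted by deterministic and nondeterministic automata with at most q states. Transitions may be undefined. A TSL_k language has a deterministic automaton with O(n^{k−1}) states, which remembers the last k−1 symbols outside N. As in [15], C ⋒ D = {L ∩ M : L ∈ C, M ∈ D}.

To discuss all tiers at once, we use a variant of the paths of Jardine and Heinz [13]. A **pattern** is a pair (u, I), where u = u_1…u_k is a string over Σ ∪ {⋊, ⋉} and I ⊆ Σ. A word w **realizes** (u, I) iff ŵ has a factor

u_1 y_1 u_2 … y_{k−1} u_k, with y_1, …, y_{k−1} ∈ I*.

This factor is an *occurrence* of the pattern, and the y_i are its *gaps*. Three facts will be used repeatedly.

- **(P1)** A word realizing (u, I) realizes (u, J) for every J ⊇ I.
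- **(P2)** If u has no letter in N, then u is a tier factor of w iff w realizes (u, N). So for L with tier T, a word w lies in L provided that, for every tier factor u of w, some word of L realizes (u, N).
- **(P3)** The words realizing a given pattern have a deterministic automaton with O(1) states. So if an m-state deterministic automaton accepts such a word, the least one has length O(m) and can be found in polynomial time.

For (P3), determinize the (k+1)-state automaton that guesses an occurrence, and take a product.

### 2.3 Reachability Preservers

Consider a directed graph with a list of pairs (s_i, t_i), each t_i being reachable from s_i, possibly by the empty path. A pair *needs* an edge if every path from s_i to t_i uses it. The graph is *critical* if every edge is needed by some pair.

**Definition 3.** ρ(q, p) is the largest number of edges in a critical graph with at most q vertices and at most p pairs.

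By deleting unneeded edges one at a time, any p connected pairs in a q-vertex graph can be kept connected with at most ρ(q, p) edges. Such subgraphs are the reachability preservers of Abboud and Bodwin [1], who study ρ when both arguments grow. We need only the following elementary estimate. Its proof is a branching argument in the manner of Coppersmith and Elkin [5].

**Lemma 2.** *ρ(q, 1) = q−1. For p ≥ 2, we have 2q−2 ≤ ρ(q, p) ≤ 2q−2 + p(p−1)/2.*

*Proof.* With one pair, the edges of a critical graph form a simple path. For the lower bound with two pairs, take a path with edges in both directions and join its ends both ways.

For the upper bound, let a critical graph have h strongly connected components. A component with c vertices has at most 2(c−1) internal edges, since an in-tree and an out-tree keep it strongly connected. At most one edge joins any two components. Contracting the components gives an acyclic critical graph on h vertices. Assign to each of its edges an owner, namely a pair that needs it. Edges leaving the same vertex have different owners, as a path leaves a vertex only once.

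Suppose two distinct vertices each have outgoing edges owned by both i and j, where i ≠ j. Paths for i and for j visit both vertices, and by acyclicity they do so in the same order. Between the two vertices, replace the path for i by the path for j. The result avoids an edge that i needs, which is impossible.

Hence the out-degrees d_v satisfy ∑ d_v(d_v−1)/2 ≤ p(p−1)/2. Now d_v ≤ 1 + d_v(d_v−1)/2, and some d_v is zero. So the contracted graph has at most h−1 + p(p−1)/2 edges. Adding at most 2(q−h) internal edges gives the bound. □

## 3 The Cost of Robustness

We first check that weak robustness is the appropriate criterion. The example of [15, Section 3.3] rules out strong robustness against two states.

**Proposition 1.** *For n ≥ 3, TSL_k is not strongly robust in the presence of DFA_2.*

*Proof.* Let K_1 forbid *ab* on the tier {a, b}, and let K_2 forbid *bc* on the tier {b, c}. Both lie in TSL_k and in DFA_2. Either may be the target, so on a text for X = K_1 ∩ K_2 a strongly robust learner must reach some H ∈ TSL_k with H ∩ K_1 = X = H ∩ K_2.

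Then H contains *a* and *b*, but neither *ab* nor *bc*. So a, b and c are all on its tier. It also contains ba^k and a^k c, and therefore ba^k c. This word lies in K_1 − X, a contradiction. □

### 3.1 Polynomial Time and Data

A q-state filter can prevent the deletion of a single letter outside the tier. It cannot prevent all deletions from a long stretch of such letters. Our first learner looks for these deletions.

Let ℓ = kq² + 4kq. The learner's grammar is the set F of all factors of length at most ℓ of the padded words seen so far. This is a string extension learner in the sense of [15], and as in Lambert's learner [18], the work is done by the interpretation of the grammar. A *cut point* of a string y is one of the |y|+1 places before, between or after its symbols.

**Definition 4.** A string y ∈ Σ^{q²} is **compressible** iff the following holds whenever xyz ∈ F and |x|, |z| ≤ 2kq. There are q+1 cut points of y such that xy′z ∈ F for every y′ obtained from y by deleting the segment between two of them. A set I ⊆ Σ is **transparent** iff every string in I^{q²} is compressible.

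A word w belongs to 𝓛(F) iff, for every pattern (u, I) realized by w with I transparent, F contains an occurrence of (u, I).

Subsets of transparent sets are transparent. To test whether w ∈ 𝓛(F), it therefore suffices to try each choice of k positions in ŵ, with I the set of intervening symbols, whenever these are all letters. This takes polynomial time.

**Theorem 1.** *TSL_k is weakly robust in the presence of NFA_q ⋒ SP. The learner above witnesses this with polynomial update time, O(n^ℓ) changes of grammar, and characteristic samples of size O(n^{ℓ+k−1}).*

*Proof.* Let X = L ∩ M_1 ∩ M_2, where L has tier T, M_1 ∈ NFA_q and M_2 ∈ SP. Let F be the set of factors of length at most ℓ of the padded words of X. The learner's grammar grows to F, so it changes O(n^ℓ) times.

For each member of F, choose a shortest word of X exhibiting it. An accepting run on this word in the product automaton for L ∩ M_1 repeats no state before the factor, and none after it. Otherwise we could delete a loop, which preserves membership in M_2 as well. So the chosen words have length O(n^{k−1}), and any sample from X containing them yields F. It remains to show X ⊆ 𝓛(F) ⊆ L.

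*The set N is transparent.* Let y ∈ N^{q²}, and let xyz ∈ F occur in ŵ with w ∈ X. In an accepting run for M_1 on w, some state appears at q+1 of the q²+1 cut points of y. Deleting between two of these preserves membership in M_1, in M_2 and in L. So y is compressible.

*𝓛(F) ⊆ L.* Let u be a tier factor of w ∈ 𝓛(F). Then w realizes (u, N), so F contains an occurrence of (u, N). Thus some word of L realizes (u, N). By (P2), w ∈ L.

*X ⊆ 𝓛(F).* Let I be transparent, and let w be a shortest word of X realizing (u, I). Mark the positions of u_1, …, u_k in one occurrence. Deleting unmarked letters leaves a word that realizes the pattern. Hence w has no q consecutive unmarked letters from N, since they would contain a loop of an accepting run for M_1, which could be deleted.

Suppose a gap contains a factor y of length q². Write ŵ = x_0 x y z z_0, where x and z each have length 2kq or else reach the end of ŵ. Each of x and z has at least k−1 symbols outside N. If it reaches the end, the padding supplies them. Otherwise it splits into 2k blocks of length q. At least k of these have no marked position, and each such block has a symbol outside N.

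Now xyz ∈ F and y is compressible. Two of the q+1 cut points given by Definition 4 carry the same state in an accepting run for M_1 on w. Delete the segment between them, turning y into y′ and w into w′. Then w′ ∈ M_1 ∩ M_2 and xy′z ∈ F.

By the preceding count, every tier factor of w′ arises within x_0x, within zz_0, or within xy′z. Each of these strings is a factor of a padded word of L. So w′ ∈ L, which contradicts the minimality of w.

Every gap is therefore shorter than q². The occurrence has length at most ℓ and belongs to F. □

### 3.2 The Optimal Exponent

For deterministic filters the exponent is much smaller, and it can be determined up to a term depending only on k.

**Theorem 2.** *Let r = ρ(q, k−1) and n ≥ r+k. Then*

⌊n/(r+k)⌋^{r+k} ≤ cost_k(DFA_q) = O(n^{r+5k−4}).

*The upper bound is achieved by a weakly robust learner that runs in polynomial time and outputs a deterministic automaton. The lower bound holds even for a single filter in SL_2 ∩ DFA_q that is known to the learner.*

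The difficulty in the upper bound is to detect overgeneralization without learning M. We attach to each hypothesis a small set of its own words. Their presence in the data will certify that the hypothesis stays within L.

Let B be a complete deterministic automaton with m states, all reachable. Write s·y for the state reached from s on y. Let α_s be the least word reaching s, and R(s) the language accepted from s. Let W(t) consist of the least word of each nonempty set among R(t) and the differences R(t) − R(t′), where t′ ranges over the states.

**Definition 5.** The **test set** Test(B) ⊆ 𝓛(B) consists of

- (a) all words α_s y v, where s is a state, |y| ≤ q and v ∈ W(s·y); and
- (b) for each pattern (u, I) with |I| ≤ r, the least word of 𝓛(B) realizing it, if there is one.

Part (a) is a positive-data version of Chow's test for automata [4]. It has O(m²n^q) words, each of length O(m²). By (P3), part (b) has O(n^{r+k}) words, each of length O(m). So Test(B) is computable in polynomial time, and

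‖Test(B)‖ = O(m⁴n^q + m·n^{r+k}).  (1)

**Lemma 3.** *Let L ∈ TSL_k and M ∈ DFA_q. If Test(B) ⊆ L ∩ M ⊆ 𝓛(B), then 𝓛(B) ⊆ L.*

*Proof.* Let L have tier T, and let A be a deterministic automaton for M with at most q states. Write μ(s) for the state that A reaches on α_s. If |y| ≤ q and R(s·y) ≠ ∅, then μ(s) and μ(s)·y are defined, because some test word α_s y v lies in M.

*Exchange property.* Let y, y′ ∈ N*, with |y| ≤ q and R(s·y) ≠ ∅. We claim that

μ(s)·y′ = μ(s)·y implies R(s·y) ⊆ R(s·y′).  (2)

If the inclusion fails, some v ∈ W(s·y) lies outside R(s·y′). The test word α_s y v is in L ∩ M. The word α_s y′v has the same tier factors and leads to the same state of A. So it too is in L ∩ M ⊆ 𝓛(B). Then v ∈ R(s·y′), a contradiction.

Now let u be a tier factor of a word of 𝓛(B). By (P2), it suffices to find a word of L realizing (u, N). Let w be a shortest word of 𝓛(B) realizing (u, N), and fix an occurrence with gaps y_1, …, y_{k−1}. For each nonempty gap y_i, let s_i be the state of B after the part of w preceding y_i.

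*The gaps are short.* Suppose |y_i| ≥ q, and let y be its prefix of length q. The run of A on y from μ(s_i) repeats a state. Removing the loop gives a shorter y′ ∈ N* with μ(s_i)·y′ = μ(s_i)·y. By (2), replacing y by y′ in w gives a word of 𝓛(B). This word still realizes (u, N), contrary to minimality. So every gap is shorter than q.

*The gaps can be made to use few letters.* Form a graph on the states of A, with an edge wherever some letter of N labels a transition. For each nonempty gap, this graph connects μ(s_i) to μ(s_i)·y_i. There are at most k−1 such pairs, so some set of at most r edges connects them all. Choose a letter of N for each of these edges. We obtain a set I ⊆ N with |I| ≤ r, and strings y_i′ ∈ I* with μ(s_i)·y_i′ = μ(s_i)·y_i.

Replace each nonempty y_i by y_i′, working from right to left. When y_i is replaced, the part of the word preceding it is unchanged and still leads B to s_i. By (2), the word stays in 𝓛(B) at every step. The final word realizes (u, I).

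Part (b) of the test set therefore contains a word realizing (u, I). That word lies in L, and by (P1) it realizes (u, N). □

The lemma does not say that 𝓛(B) ⊆ M. Theorem 3 will show that exact identification is out of reach.

*Proof of the upper bound in Theorem 2.* We run a query learner against the sample, an idea due to Goldman and Mathias [7]. The query learner is Angluin's [3], with counterexamples treated as by Rivest and Schapire [20]. We describe it in full, since the lengths of its queries matter.

The procedure has access to a language Z. It keeps finite sets P and V of words, both initially {ε}. Write x ≡ x′ iff, for every v ∈ V, the words xv and x′v are both in Z or both outside it. The words of P will always be pairwise inequivalent. All choices are resolved by taking the least option.

1. While some pa, with p ∈ P and a ∈ Σ, is equivalent to no word of P, add it to P.
2. Let B have states P, initial state ε and accepting states P ∩ Z. On the letter a, it moves from p to the member of P equivalent to pa.
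3. If Test(B) − Z is nonempty, let w be its least word. Otherwise, if Z − 𝓛(B) is nonempty, let w be its least word. Otherwise output B and stop.
4. Write w = a_1…a_j, and let p_i be the state of B after a_1…a_i. Find i such that, for v = a_{i+1}…a_j, exactly one of p_{i−1}a_i v and p_i v lies in Z. Add v to V and return to step 1.

The set P is closed under prefixes, so every state of B is reachable. In step 4, B and Z disagree on w. Membership of p_i a_{i+1}…a_j in Z therefore differs between i = 0 and i = j, so the required i exists. Once v is added, p_{i−1}a_i is equivalent to no word of P, and P grows.

Suppose Z has a complete deterministic automaton with m states. Inequivalent words reach different states of it. So there are at most m rounds, and |P|, |V| ≤ m. Words of P are shorter than m. Each w chosen in step 3 has length O(m²), being a test word or a least word in the difference of two languages with at most m states each.

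On input σ, the learner runs this procedure with Z = CT(σ). A finite set Z has a complete automaton with at most ‖Z‖+1 states, so this takes polynomial time.

Now let X = L ∩ M, and consider the run with Z = X, for which m = O(n^{k−1}). Its output B satisfies Test(B) ⊆ X ⊆ 𝓛(B). Lemma 3 gives X ⊆ 𝓛(B) ⊆ L.

Let S consist of the words of X that this run tests for membership or chooses in step 3. If S ⊆ Z ⊆ X, then by induction the run on Z is identical to the run on X. Indeed, all membership tests have the same answers. If X − 𝓛(B) is nonempty, its least word, when called for, is in S and so is also least in Z − 𝓛(B). If it is empty, so is Z − 𝓛(B). Hence S is a characteristic sample, on all of whose supersets in X the learner outputs the same automaton.

Over the whole run, steps 1 and 2 test O(nm²) words and step 4 tests O(m³) words, all of length O(m²). Step 3 involves at most m test sets. By (1),

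‖S‖ = O(m⁵n^q + m²n^{r+k}) = O(n^{q+5k−5} + n^{r+3k−2}).

Lemma 2 gives q ≤ r+1, so this is O(n^{r+5k−4}). □

*Proof of the lower bound in Theorem 2.* Take a critical graph with r edges, at most q vertices, and pairs (s_1, t_1), …, (s_{k−1}, t_{k−1}), adding trivial pairs if necessary. Let t_0 and s_k be arbitrary vertices, and put d = ⌊n/(r+k)⌋. Choose disjoint sets of d letters each: one set A_e for every edge e, and sets U_1, …, U_k.

Define an automaton on the vertices, with initial state t_0 and all states accepting. The letters of A_e label the edge e. The letters of U_i lead from t_{i−1} to s_i. There are no other transitions. Each letter labels at most one transition, so the language M of this automaton lies in DFA_q and in SL_2.

Call a pattern (u, I) *special* if u ∈ U_1…U_k and I consists of exactly one letter from each A_e. There are d^{r+k} special patterns. Each is realized in M, by letting the gap y_i spell a path from s_i to t_i.

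Conversely, consider an occurrence of a special pattern (u, I) in a word of M. Its gap y_i spells a walk from s_i to t_i. Every edge is needed by some pair, so the letters in the gaps are exactly those of I. The occurrence thus determines (u, I). It is in turn determined by its starting position, since it ends at the k-th letter from U_1 ∪ … ∪ U_k. Hence a word w ∈ M realizes at most |w| special patterns.

For a special pattern, let L_{u,I} ∈ TSL_k have tier Σ − I and forbid only u. By (P2), it rejects exactly the words realizing (u, I), so L_{u,I} ∩ M ⊊ M. Apply Lemma 1 to the pairs (Σ*, M) and (L_{u,I}, M). It shows that every special pattern is realized in a characteristic sample S for (Σ*, M). Therefore ‖S‖ ≥ d^{r+k}. □

Together with Lemma 2, the theorem gives explicit exponents.

**Corollary 1.** *The cost of DFA_q lies between Ω(n^{q+1}) and O(n^{q+5}) when k = 2. When k ≥ 3, it lies between Ω(n^{2q+k−2}) and O(n^{2q+c}), where c = (k−1)(k−2)/2 + 5k − 6.*

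Each of the k−1 gaps can be forced to contain q−1 letters, so one might have expected the exponent to grow as (k−1)q. It does not, because the gaps are paths through the same automaton and can be rerouted to share their letters.

### 3.3 Exponential Costs

Strictly local filters have automata whose size grows with the alphabet. We now show that this makes them expensive, and that learning the whole intersection is expensive even for two states. A characteristic sample for the exact identification of a language X means one for the pair (X, Σ*).

**Theorem 3.** *Let n ≥ 3.*

1. *Every learner that has characteristic samples for exactly identifying all languages of TSL_k ⋒ DFA_2 needs at least 3^{⌊n/3⌋} words for one of them.*
2. *Every learner that has characteristic samples for all pairs in TSL_k × SL_2 needs at least 3^{⌊n/3⌋} words for some pair with M = Σ\*.*
3. *cost_k(SL_3) = 2^{(1+o(1))n}. For k ≥ 3, also cost_k(TSL_k) = 2^{(1+o(1))n}.*

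*Proof.* For a word w, let E_w be the set of words containing some letter that does not occur in w. Clearly E_w ∈ DFA_2. Also E_w ∈ TSL_k: take the letters absent from w as the tier, and forbid ⋊^{k−1}⋉. If the words of a language K have pairwise incomparable sets of letters, then

K ∩ E_w = K − {w} for every w ∈ K.  (3)

Let K = A_1…A_h, where h = ⌊n/3⌋ and the A_i are disjoint sets of three letters. This language is in SL_2, has 3^h words, and satisfies (3). For part 1, apply Lemma 1 to (K, Σ*) and (K ∩ E_w, Σ*). For part 2, apply it to (K, Σ*) and (E_w, K). In both cases, a characteristic sample for (K, Σ*) contains every w ∈ K.

For part 3, let b = ⌊√n⌋ and g = ⌊(n−b)/(2b)⌋, with n large. Choose counter letters c_1, …, c_b and data letters x_{i,j}, for 1 ≤ i ≤ g and 1 ≤ j ≤ 2b. Let K now consist of the concatenations, over i = 1, …, g, of strings

x_{i,j_1} c_1 x_{i,j_2} c_2 … x_{i,j_b} c_b, with j_1 < … < j_b.

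This language is in SL_3, since it is defined by the following conditions.

- Data and counter letters alternate, beginning with some x_{1,j}c_1 and ending with some x_{g,j}c_b.
- Successive counters advance by one, cyclically.
- In a factor x_{i,j} c_t x_{i′,j′}, we have i′ = i and j′ > j if t < b, and i′ = i+1 if t = b.

Distinct words of K have distinct letter sets of the same size, so (3) holds. By Lemma 1 applied to (Σ*, K) and (E_w, K), a characteristic sample for (Σ*, K) contains all of K. A set of 2b elements has at least 4^b/(2b+1) subsets of size b, so

|K| ≥ (4^b/(2b+1))^g = 2^{n−O(√n log n)}.

This proves both lower bounds, as SL_3 ⊆ TSL_k for k ≥ 3.

For the upper bounds, use the learner of [15], which collects tier factors on every tier and intersects the resulting languages. For each tier, and each tier factor that occurs on it in X = L ∩ M, take one word of X exhibiting that factor. Once these words have appeared, the learner's language lies between X and L. There are O(2^n n^k) such words. In both cases X has an automaton of polynomial size, so by (P3) they can be chosen of polynomial length. □

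Part 2 shows that a learner cannot adapt to the filter for free. If it is prepared for every strictly 2-local filter, it needs exponential data on some target even when no filter is present. This applies in particular to any learner for all intersections of TSL_k languages.

## 4 Conclusions

We asked how much data is needed to learn a tier-based constraint through an unknown filter. For deterministic filters with q states the answer is n^{ρ(q,k−1)+Θ(k)}, and the upper bound is achieved in polynomial time. Nondeterminism and piecewise constraints keep the cost polynomial. For k ≥ 3, interference from another TSL_k language raises it to 2^{(1+o(1))n}, so the exhaustive learner of [15] is then optimal in data up to a subexponential factor.

Two quantitative questions remain open. The exponents in Theorem 2 differ by 4k−4, and we have not determined the exact one. For the larger class of Theorem 1, we do not know whether the quadratic dependence of the exponent on q is necessary.

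The results also give a computational reason to learn constraints one at a time. In the presence of a two-state filter, a tier-based constraint can be learned robustly from polynomial data, while identifying the language that the learner actually observes requires exponential data.
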